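# The Largest Eigenvalue and the Spectral Clustering Threshold of General Kernel and Graph Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study symmetric matrices whose entries are a function of two i.i.d. data points and of independent edge noise. The kernel and the data law may depend on the sample size $n$ and need not follow any parametric model. We assume that the population operator, the diagonal and the mean square row lengths are bounded. We also assume that the edge noise and, with overwhelming probability, the off-diagonal entries and the correlations between rows are polylogarithmically small. We prove that the largest eigenvalue is then given, up to $o(1)$, by an explicit min–max formula. The only correction comes from data points of probability $O(1/n)$, and we determine it as well. We also obtain a deterministic equivalent of the resolvent. When rare points do not set the largest eigenvalue, these results give the exact threshold at which a delocalized finite-rank signal appears in the dominant eigenvector. Applications include Gram matrices whose quadratic forms do not concentrate and high dimensional geometric graphs.

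**Index Terms**—spectral clustering, kernel matrices, exchangeable arrays, phase transition.

## I. INTRODUCTION

Spectral clustering reads the classes of a data set or a graph from the dominant eigenvectors of a similarity matrix. When signal and noise have comparable strength, its performance depends first on whether an informative eigenvalue rises above all those created by the noise.

Kadavankandy and Couillet [19] describe the eigenvectors beyond such a threshold for the stochastic block model (SBM) and for an isotropic Gaussian mixture with the linear kernel. Proofs and extensions appear in [12], [23]. They ask for a treatment of more realistic graph and data models. The first obstacle is to locate the top of the noise spectrum, which has so far been done one family at a time.

For Gram matrices this is known for linear images of independent coordinates [5], and for vectors whose quadratic forms concentrate [11], [27]. For nonlinear kernels it is known for smooth kernels on Gaussian mixtures [15], and for inner-product kernels on vectors with independent coordinates [16], [20]. Bounds for sparse geometric graphs are given in [17]. A fixed kernel on a fixed space has no noise spectrum in the limit [21].

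The most general sharp theory concerns sums of independent matrices of small norm [6], [9]. There the largest eigenvalue is given by Lehner's variational formula [24]; see also [22]. Kernel matrices are not of this form, because one data point changes a whole row, nonlinearly and by an amount of order one in norm.

This article makes three contributions, all under the two assumptions of Section II-A. First, we determine the largest eigenvalue of a general kernel or graph matrix on i.i.d. data. To our knowledge, no sharp result was available without a structural model for the data or the kernel. Second, we show that one equation describes the resolvent of all these matrices. Third, we deduce the phase transition of spectral clustering.

The main proof reveals the data points one at a time, and replaces those not yet revealed by an explicit correction of the kernel. Trading a deterministic term for one sample at a time is the idea of the barrier method [7], [11] and of the interpolation in [13]. The trace-exponential potential comes from [1]. The new ingredient is a flow of kernels that preserves the variational bound exactly.

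## II. THE LARGEST EIGENVALUE

### A. The Model

Let $x_1,\dots,x_n$ be i.i.d. with law $\mu$ on a standard Borel space $\mathcal X$. Independently, let $\xi_{ij}=\xi_{ji}$, $i<j$, be i.i.d. uniform on $[0,1]$. We consider
$$A_{ij}=k(x_i,x_j,\xi_{ij})\quad(i\ne j),\qquad A_{ii}=d(x_i),$$
where $k$ is real and symmetric in its first two arguments. All of $\mathcal X,\mu,k,d$ may depend on $n$. This is the general form of a dissociated exchangeable array [3]. It contains kernel matrices, degree-corrected block models and latent position graphs. We write $\lambda_1(A)$ for the largest eigenvalue.

Let $\bar k(x,y)$ and $\sigma^2(x,y)$ be the mean and variance of $k(x,y,\xi)$. On $L^2(\mu)$, with the bilinear pairing $\langle f,g\rangle=\int fg\,d\mu$, define
$$\phi_x=\sqrt n\,\bar k(x,\cdot),\qquad Tf(x)=\sqrt n\,\langle\phi_x,f\rangle,\qquad Sf(x)=n\langle\sigma^2(x,\cdot),f\rangle .$$
Thus $T$ is the population counterpart of the off-diagonal part of $A$.

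An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, it fails with probability at most $n^{-D}$ for large $n$, uniformly in its parameters.

*Assumption 1:* For a constant $L\ge1$, we have $\|T\|\le L$ and $|k|\le n^L$. For every $x$,
$$|d(x)|\le L,\qquad n\,\mathbb E\,k(x,x_1,\xi)^2=\|\phi_x\|^2+S1(x)\le L .$$

*Assumption 2:* Let $\epsilon=(\log n)^{-C_0}$, where $C_0$ is an absolute constant fixed in Section V. Then:

- (a) $|k-\bar k|\le\epsilon$;
- (b) $|\bar k(x,x_1)|\le\epsilon$ w.o.p., for every $x$;
- (c) $|\langle\phi_{x_1},f\rangle|\le\epsilon$ w.o.p., for every unit $f\in L^2(\mu)$.

Assumption 1 fixes the non-trivial scaling. It already forces the quantities in (b) and (c) to have root mean square $O(n^{-1/2})$, so these two conditions only exclude very heavy tails. By Lemma 1 below, (c) holds if rows are nearly orthogonal, in the sense that $|\langle\phi_{x_1},\phi_{x_2}\rangle|\le\epsilon^2/2$ w.o.p.

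### B. A Variational Formula

We identify a function $\gamma$ on $\mathcal X$ with the corresponding multiplication operator. A bounded real $\gamma$ is *admissible* if $\gamma\ge c$ and $\gamma-T\succeq c$ for some $c>0$. Put
$$V[\gamma](x)=\gamma(x)+d(x)+S\gamma^{-1}(x)+\langle\phi_x,(\gamma-T)^{-1}\phi_x\rangle,$$
$$\Lambda=\inf_{\gamma\ \mathrm{admissible}}\ \sup_{x\in\mathcal X}V[\gamma](x).\tag{1}$$
The last two terms of $V$ are nonnegative, and $\gamma=L+1$ is admissible. Hence $-L\le\Lambda\le3L+1$.

The supremum in (1) sees points that a sample may miss. For measurable $E\subset\mathcal X$, define the *restricted model* by setting $k=0$ unless both points lie in $E$, and $d=-L$ outside $E$. Let $\Lambda(E)$ be its value (1), and put
$$\pi(\lambda)=\inf\{\mu(E^c):\Lambda(E)\le\lambda\},\qquad\inf\emptyset=\infty .$$

*Theorem 1:* Under Assumptions 1 and 2, fix $\delta>0$. Then $\lambda_1(A)\le\Lambda+\delta$ w.o.p. Moreover, uniformly in $\lambda\in\mathbb R$,
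$$e^{-n\pi(\lambda-\delta)}-o(1)\ \le\ \Pr\big(\lambda_1(A)\le\lambda\big)\ \le\ e^{-n\pi(\lambda+\delta)}+o(1).\tag{2}$$

Call the model *regular* if $n\pi(\Lambda-\delta)\to\infty$ for every $\delta>0$. This means that discarding a set of probability $O(1/n)$ cannot lower $\Lambda$ by a fixed amount. By Theorem 1, the model is regular if and only if
$$\lambda_1(A)-\Lambda\to0\quad\text{in probability.}$$
Otherwise (2) describes the effect of rare points, such as hubs or outlying observations. Applied to $-A$, the theorem also gives the smallest eigenvalue.

For a Wigner matrix with entries of variance $\sigma^2/n$, formula (1) reads $\inf_{\gamma>0}(\gamma+\sigma^2/\gamma)=2\sigma$. When $\bar k=0$, it is the known Lehner-type formula for a variance profile [6], [24]. The last term of $V$ accounts for the dependence between entries that share a data point.

## III. KERNEL SPECTRAL CLUSTERING

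### A. Deterministic Equivalent

Write $G(z)=(z-A)^{-1}$ and $\mathbf f=(f(x_i))_{i\le n}$. Call a real function $f$ *delocalized* if $\|f\|\le L$ and $\sup|f|\le\epsilon\sqrt n$.

*Theorem 2:* Let Assumptions 1 and 2 hold. For $\Im z>0$, the equation
$$V[\gamma_z](x)=z\qquad(x\in\mathcal X)\tag{3}$$
has a unique bounded solution with $\Im\gamma_z\ge\Im z$. For real $\lambda>\Lambda$, the limit $\gamma_\lambda=\lim_{y\downarrow0}\gamma_{\lambda+iy}$ exists, is admissible and solves (3). It dominates every admissible $\gamma$ with $\sup V[\gamma]<\lambda$.

Fix $\delta>0$. Let $z=z_n$ be bounded, with either $\Im z\ge\delta$, or $z$ real and $z\ge\Lambda+\delta$. Then, for delocalized $f,g$,
$$\max_i\Big|G_{ii}(z)-\frac1{\gamma_z(x_i)}\Big|\to0,\qquad\frac1n\mathbf f^TG(z)\mathbf g-\langle f,(\gamma_z-T)^{-1}g\rangle\to0$$
in probability.

Equation (3) contains the Marchenko–Pastur equation, the vector equation of [2], and the equations for inner-product kernels of [14], [25]. For Gram matrices, an equation of the same form appears in [26].

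### B. Phase Transition of the Dominant Eigenvector

Let $f_1,\dots,f_K$ be delocalized unit functions, with $K$ fixed, and let $\theta>0$ be fixed. Consider
$$B=A+\frac\theta n\sum_{a=1}^K\mathbf f_a\mathbf f_a^T .$$
The $f_a$ carry the class information, and $A$ is the rest of the kernel. Both are functions of the same data, so signal and noise need not be independent. Let $v$ be a unit dominant eigenvector of $B$.

Suppose that $\Lambda\to\Lambda_\infty$ and that, for $\lambda>\Lambda_\infty$,
$$\big(\langle f_a,(\gamma_\lambda-T)^{-1}f_b\rangle\big)_{a,b\le K}\to F(\lambda).$$
This can always be arranged along a subsequence. Define
$$\theta_c=\lim_{\lambda\downarrow\Lambda_\infty}\|F(\lambda)\|^{-1}.$$

*Theorem 3:* Suppose that $A$ satisfies Assumptions 1 and 2 and is regular. The following limits hold in probability.

1) If $\theta<\theta_c$, then $\lambda_1(B)\to\Lambda_\infty$ and $(\mathbf f_a^Tv)^2/n\to0$ for each $a$. More generally, $(\mathbf h^Tv)^2/n\to0$ for every delocalized $h$ such that $\limsup_n\langle h,(\gamma_\lambda-T)^{-1}h\rangle$ stays bounded as $\lambda\downarrow\Lambda_\infty$.

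2) If $\theta>\theta_c$, then $\lambda_1(B)$ tends to the unique root $\lambda_\theta>\Lambda_\infty$ of $\theta\|F(\lambda)\|=1$, and
$$\frac1n\sum_a(\mathbf f_a^Tv)^2\ge\frac{\lambda_\theta-\Lambda_\infty}{\theta}-o(1).$$
When $K=1$, every delocalized $h$ satisfies
$$\frac{(\mathbf h^Tv)^2}n=\frac{\langle h,(\gamma_{\lambda_\theta}-T)^{-1}f_1\rangle^2}{-F'(\lambda_\theta)}+o(1).\tag{4}$$

Taking $h$ to be the class label in (4) gives the correlation between the eigenvector and the true partition. The passage from Theorems 1 and 2 to Theorem 3 follows the finite-rank method of [8].

## IV. PRACTICAL APPLICATIONS

### A. Linear and Polynomial Kernels

*Corollary 1:* Let $A_{ij}=x_i^Tx_j/n$ for all $i,j$, where $\mathcal X\subset\mathbb R^p$ and $p$ is arbitrary. Suppose that $\|x\|^2\le Ln$ on $\mathcal X$, that $\|\mathbb E\,x_1x_1^T\|\le L$, and that $|w^Tx_1|\le\epsilon\sqrt n/L$ w.o.p. for every unit $w$. Then Assumptions 1 and 2 hold, with constant $L^2$, and
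$$\Lambda=\inf_{\gamma}\sup_x\Big\{\gamma(x)+\frac1nx^T(I-C_\gamma)^{-1}x\Big\},\qquad C_\gamma=\mathbb E\,\frac{x_1x_1^T}{\gamma(x_1)} .$$
The infimum is over bounded $\gamma$ with $\inf\gamma>0$ and $\|C_\gamma\|<1$.

*Proof:* Let $U:\mathbb R^p\to L^2(\mu)$ send $w$ to $y\mapsto w^Ty$. Then $T=UU^*$, $\phi_x=Ux/\sqrt n$ and $\|U\|^2\le L$, which gives the assumptions. The formula follows from $I+U^*(\gamma-UU^*)^{-1}U=(I-C_\gamma)^{-1}$. ∎

No independence of coordinates, isotropy or concentration of quadratic forms is needed.

Next, let $\mu$ be a finite mixture of log-concave laws with weights bounded below, possibly conditioned on an event of probability $1-o(1)$. Gaussian mixtures with arbitrary covariances are included. If $k(x,y)$ is a polynomial of bounded degree, then Assumption 1 implies Assumption 2.

Indeed, polynomials $Q$ of degree $m$ satisfy $\|Q\|_r\le C_{m,r}\|Q\|_2$ under any log-concave law [10]. This passes to such mixtures, and to the conditioned law by Cauchy–Schwarz. The quantities in (b) and (c) are polynomials in $x_1$ of norm $O(n^{-1/2})$, so they are at most $n^{-1/4}$ w.o.p.

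### B. Symmetric Models and Geometric Graphs

Suppose that a group acts transitively on $\mathcal X$ and preserves $\mu$, $k$ and $d$. Then $d$ and $\sigma^2:=S1$ are constant. Let $\theta_l$ be the eigenvalues of $T$, let $\theta_+=\max(0,\sup_l\theta_l)$, and define
$$\Gamma(\gamma)=\gamma+d+\frac{\sigma^2}\gamma+\frac1n\sum_l\frac{\theta_l^2}{\gamma-\theta_l}.$$
Let $\gamma_*$ minimize $\Gamma$ on $[\theta_+,\infty)$, the value at $\theta_+$ being the limit from the right.

*Corollary 2:* Under Assumptions 1 and 2, $\lambda_1(A)=\Gamma(\gamma_*)+o(1)$ in probability. Let $B=A+\theta\mathbf f\mathbf f^T/n$, where $f$ is a delocalized unit function with $Tf=0$, and fix $\delta>0$. In probability:

- if $\theta\le\gamma_*-\delta$, then $(\mathbf f^Tv)^2/n\to0$;
- if $\theta\ge\gamma_*+\delta$, then $\lambda_1(B)=\Gamma(\theta)+o(1)$ and
$$\frac{(\mathbf f^Tv)^2}n=1-\frac{\sigma^2}{\theta^2}-\frac1n\sum_l\frac{\theta_l^2}{(\theta-\theta_l)^2}+o(1).$$

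For the centered adjacency matrix of a symmetric two-class SBM, the noise part has $T=0$. We recover the known threshold $\sigma$, and the values $\theta+\sigma^2/\theta$ and $1-\sigma^2/\theta^2$ that appear in [19].

Now let $\mu$ be uniform on the unit sphere of $\mathbb R^p$, and let $k$ be any centered function of $x^Ty$ satisfying Assumption 1. Then $\langle\phi_x,\phi_y\rangle=\sum_{m\ge1}w_mP_m(x^Ty)$, where $w_m\ge0$, $\sum w_m\le L$, and the $P_m$ are the normalized Gegenbauer polynomials. Laplace's formula reads $P_m(t)=\mathbb E(t+i\sqrt{1-t^2}\,\omega)^m$, with $\omega$ a coordinate of a uniform unit vector of $\mathbb R^{p-1}$. It gives $|P_m(t)|\le|t|+(p-1)^{-1/2}$. Hence (c) holds whenever $p\ge(\log n)^{4C_0+3}$.

In these dimensions, consider a random geometric graph of edge density $q$, with $nq(1-q)\ge(\log n)^{2C_0}$. Corollary 2 gives, up to $o(1)$, the largest eigenvalue of its centered adjacency matrix divided by $\sqrt{nq(1-q)}$, whenever $\|T\|$ stays bounded.

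## V. PROOFS

Put $\ell=\log n$ and $\eta=\ell^{-8}$. Constants $C$ depend only on $L$ and $\delta$, and we take $\delta\le1$.

We write $X\lesssim Y$ if $|X|\le\ell^cY$ w.o.p. for an absolute exponent $c$. Constants are absorbed, since they are eventually smaller than $\ell$. We choose $C_0$ so large that the finitely many bounds $\ell^c\sqrt\epsilon$ below are at most $\eta$.

The variables we estimate are bounded by powers of $n$. By Markov's inequality, conditional expectations therefore preserve their w.o.p. bounds. For the same reason, exceptional events can be truncated away before applying Bernstein's or Freedman's inequality.

We denote by $a_j$ the $j$th row without its diagonal entry. A superscript $(j)$ means that vertex $j$ is deleted. The symbol $\mathbb E_j$ integrates over all variables attached to $j$.

### A. Estimates for One Row

*Lemma 1:* Let $Y,Y'$ be bounded i.i.d. vectors in a real Hilbert space. For a unit vector $q$ and $\alpha>0$,
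$$\alpha\Pr\big(\langle Y,q\rangle>\sqrt{2\alpha}\big)^2\le\mathbb E\big(\langle Y,Y'\rangle-\alpha\big)_+ .$$

*Proof:* Let $I,I'$ be the indicators of this event for $Y,Y'$, and let $P$ be its probability. Then
$$2\alpha P^2\le\|\mathbb E\,IY\|^2=\mathbb E\,II'\langle Y,Y'\rangle\le\alpha P^2+\mathbb E(\langle Y,Y'\rangle-\alpha)_+ .\qquad∎$$

*Lemma 2:* Let $\rho_s=L+\|\sum_{i\le s}\phi_{x_i}\otimes\phi_{x_i}\|$. Then $\rho_n\le\ell^2$ w.o.p., even given one of the points. In any principal submatrix of $A$, if $q$ is independent of the variables attached to $j$, then
$$\mathbb E_j|a_j^Tq|^2\le\frac{\rho_n}n\|q\|^2,\qquad a_j^Tq\lesssim\sqrt\epsilon\,\|q\|.\tag{5}$$

*Proof:* Let $N_s=\mathbb E\operatorname{tr}\big(\exp(L^{-1}\sum_{i\le s}\phi_{x_i}\otimes\phi_{x_i})-I\big)$. We have
$$e^{\phi_x\otimes\phi_x/L}\preceq I+\frac2L\phi_x\otimes\phi_x,\qquad\mathbb E\,\phi_{x_1}\otimes\phi_{x_1}=T^2/n .$$
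The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$, applied on the span of the $\phi_{x_i}$, gives $N_{s+1}\le(1+2L/n)N_s+2$. Thus $N_n\le Cn$, and Markov's inequality gives $\rho_n\le\ell^2/2$ w.o.p. Fixing one point adds at most $L$.

The first bound in (5) follows from
$$n\,\mathbb E_j[A_{ji}A_{jl}]=\langle\phi_{x_i},\phi_{x_l}\rangle+1_{i=l}\,S1(x_i).$$

For the second, we may take $q$ real. Let $b=(\bar k(x_j,x_i))_{i\ne j}$. Hoeffding's inequality and (a) give $(a_j-b)^Tq\lesssim\epsilon\|q\|$.

Define $b'$ like $b$, using an independent copy $x_j'$ of $x_j$. Given $x_j,x_j'$, the product $b^Tb'$ is a sum of i.i.d. terms. By (b), each is at most $\epsilon^2$ in modulus w.o.p., and their total variance is $O(\epsilon^2)$. The mean of the sum is bounded by $|\langle\phi_{x_j},\phi_{x_j'}\rangle|\lesssim\epsilon$, by (c). Bernstein's inequality yields $b^Tb'\lesssim\epsilon$. Lemma 1, applied to $\pm q$ conditionally on the other vertices, gives $b^Tq\lesssim\sqrt\epsilon\|q\|$. ∎

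### B. The Resolvent Off the Real Axis

For $t\in[0,1]$, define
$$V_t[\gamma](x)=\gamma(x)+d(x)+tS\gamma^{-1}(x)+t\langle\phi_x,(\gamma-tT)^{-1}\phi_x\rangle .$$

To treat a row of $A$ as a test vector, we attach to each vertex an additional independent uniform mark $\upsilon_i$. For a function $f(x,\upsilon)$, set $\mathbf f=(f(x_i,\upsilon_i))_i$, and let $T$ act by first averaging over the mark.

Call a complex function $f$ *flat* if $\|f\|\le C$, $\sup|f|\le n^C$ and $f(x_1,\upsilon_1)\lesssim\sqrt{n\epsilon}$. For flat $f$, Bernstein's inequality gives $\|\mathbf f\|^2/n\le\|f\|^2+\eta$ w.o.p.

*Proposition 1:* Let $s\le n$, $t=s/n$ and $\Im z\ge\eta$. Let $G$ be the resolvent at $z$ of the $s\times s$ corner of $A$, and put $\hat\gamma(x)=\mathbb E[1/G_{11}\mid x_1=x]$. For every $x$ and all flat $f,g$,
$$1/G_{11}-\hat\gamma(x)\lesssim\sqrt\epsilon\quad\text{given }x_1=x,\tag{6}$$
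$$n^{-1}\mathbf f^TG\mathbf g-t\langle f,(\hat\gamma-tT)^{-1}g\rangle\lesssim\sqrt\epsilon,\tag{7}$$
$$V_t[\hat\gamma](x)-z\lesssim\sqrt\epsilon.\tag{8}$$

*Proof:* *Concentration.* Let $Z=n^{-1}\mathbf f^TG\mathbf g$. The Schur complement formula gives
$$Z-Z^{(j)}=n^{-1}G_{jj}\,\big(f_j+a_j^TG^{(j)}\mathbf f^{(j)}\big)\big(g_j+a_j^TG^{(j)}\mathbf g^{(j)}\big).$$
All resolvents have norm at most $1/\eta$. By (5), each bracket is $\lesssim\sqrt{n\epsilon}$, and its second moment under $\mathbb E_j$ is $\lesssim1$. Hence
$$Z-Z^{(j)}\lesssim\epsilon,\qquad\mathbb E_j|Z-Z^{(j)}|^2\lesssim\epsilon/n .$$

Let $\mathcal F_j$ be generated by the variables involving only the first $j$ vertices. The $j$th martingale increment of $Z$ equals that of $Z-Z^{(j)}$. The increments are therefore $\lesssim\epsilon$, and the predictable quadratic variation is $\lesssim\epsilon$. Freedman's inequality gives $Z-\mathbb EZ\lesssim\sqrt\epsilon$.

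Given $x_1=x$, the vector $\sqrt n\,a_1$ samples the flat function $r_x(y,\upsilon)=\sqrt n\,k(x,y,\upsilon)$, with marks $\xi_{1i}$. Since
$$1/G_{11}=z-d(x)-a_1^TG^{(1)}a_1,\tag{9}$$
this proves (6). It also shows that $\hat\gamma$ is bounded, that $\Im\hat\gamma\ge\Im z$, and that $\hat\gamma$ is continuous in $z$ in the supremum norm.

*Expectation.* Assume $s\ge2$, the case $s=1$ being immediate. Put $h=G\mathbf g$ and $h^{(1)}=G^{(1)}\mathbf g^{(1)}$. Let $\bar h$ and $\tilde h$ be the conditional expectations of $h_2$ and $h_2^{(1)}$, viewed as functions of $(x_2,\upsilon_2)$.

By exchangeability, $\mathbb E|h_1|^2\le\|g\|^2/\eta^2$. We have $h_2-h_2^{(1)}=(G^{(1)}a_1)_2\,h_1$. Conditional Cauchy–Schwarz and Lemma 2 thus give $\|\bar h-\tilde h\|\lesssim n^{-1/2}$.

Now condition the identity $h_1/G_{11}=g_1+a_1^Th^{(1)}$ on $(x_1,\upsilon_1)$. By (6) and Cauchy–Schwarz,
$$\Big\|\hat\gamma\bar h-g-\frac{s-1}nT\tilde h\Big\|\lesssim\sqrt\epsilon .$$
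Since $\|(\hat\gamma-tT)^{-1}\|\le1/\eta$, the distances of $\bar h$ and $\tilde h$ from $(\hat\gamma-tT)^{-1}g$ are $\lesssim\sqrt\epsilon$. As $\mathbb EZ=t\langle f,\bar h\rangle$, this proves (7).

Finally take $g=r_x$. By (9), $\hat\gamma(x)=z-d(x)-\frac{s-1}n\langle r_x,\tilde h\rangle$. The function $r_x-\phi_x$ has mean zero in the mark, so
$$\langle r_x,(\hat\gamma-tT)^{-1}r_x\rangle=\langle\phi_x,(\hat\gamma-tT)^{-1}\phi_x\rangle+S\hat\gamma^{-1}(x).$$
This proves (8). ∎

### C. A Comparison Principle

Let $\gamma$ be bounded, and suppose that $w=\Im\gamma$ has a positive infimum. Set $h_x=(\gamma-tT)^{-1}\phi_x$. On bounded functions, define the positivity-preserving operator
$$\mathcal Kb(x)=tS(b/|\gamma|^2)(x)+t\int b\,|h_x|^2d\mu .$$
With $(\cdot,\cdot)$ the Hermitian product, $\langle\phi_x,h_x\rangle=(h_x,(\bar\gamma-tT)h_x)$. Therefore
$$\Im V_t[\gamma]=w-\mathcal Kw.\tag{10}$$

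*Lemma 3:* Let $\gamma_0$ be admissible for the operator $tT$, with $V_t[\gamma_0]\le\lambda-\delta$ everywhere. Suppose that $|V_t[\gamma]-\lambda-iy|\le y$ everywhere, where $0<y\le\delta/2$. Then
$$\gamma_0+\delta/2\le\Re\gamma\le\lambda+L+y,\qquad\Im\gamma\le\frac{4y}\delta\,\Re\gamma .$$

*Proof:* Let $u=\Re\gamma-\gamma_0$. Since $\gamma_0-tT$ is positive definite,
$$\langle\phi_x,(\gamma_0-tT)^{-1}\phi_x\rangle\ge2\Re\langle\phi_x,h_x\rangle-(h_x,(\gamma_0-tT)h_x)=\Re\langle\phi_x,h_x\rangle+\int u|h_x|^2d\mu .$$
In the same way, $\gamma_0^{-1}\ge\Re\gamma^{-1}+u/|\gamma|^2$. Together with (10), this gives
$$u-\mathcal Ku\ge\Re V_t[\gamma]-V_t[\gamma_0]\ge\delta/2,\qquad0\le w-\mathcal Kw\le2y .$$

Let $r=\inf u/w$. The function $u-rw$ is nonnegative and has infimum zero. On the other hand,
$$u-rw\ge(I-\mathcal K)(u-rw)\ge\delta/2-2y\max(r,0).$$
Hence $r\ge\delta/(4y)$. This gives $u>0$ and the bound on $w$. It follows that $u\ge\delta/2+\mathcal Ku\ge\delta/2$. The last two terms of $V_t[\gamma]$ now have nonnegative real parts, which gives the upper bound on $\Re\gamma$. ∎

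### D. The Upper Bound in Theorem 1

Choose an admissible function with $\sup V\le\Lambda+\delta$, and add $\delta$ to it. The last two terms of $V$ decrease. The resulting $\gamma_0$ thus satisfies
$$\delta\le\gamma_0\le C,\qquad\gamma_0-T\succeq\delta,\qquad V[\gamma_0]\le\Lambda+2\delta .$$
Put $z_0=\Lambda+3\delta$ and $z_1=\Lambda+4\delta$.

*Step 1: a flow of kernels.* For $\tau\in[0,1]$, let $R_\tau=(\gamma_0-\tau T)^{-1}$, which has norm at most $1/\delta$. Define
$$A^\tau_{ij}=A_{ij}+\tau\langle\phi_{x_i},R_\tau\phi_{x_j}\rangle+\tau\,1_{i=j}\,S\gamma_0^{-1}(x_i).$$
This is again a model of Section II-A. It has the same edge noise and the same $S$, and
$$\phi^\tau_x=\phi_x+\tau TR_\tau\phi_x=\gamma_0R_\tau\phi_x,\qquad T^\tau=\gamma_0R_\tau T .$$
It satisfies Assumptions 1 and 2 with $C$ and $C\epsilon$ in place of $L$ and $\epsilon$. To check (b) and (c), apply the original condition (c) to $R_\tau\phi_x$ and $R_\tau\gamma_0f$. Proposition 1 therefore holds for $A^\tau$, uniformly in $\tau$.

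Let $X=\gamma_0^{-1/2}T\gamma_0^{-1/2}$ and $t=1-\tau$. Then
$$\gamma_0-tT^\tau=\gamma_0^{1/2}\,\frac{1-X}{1-\tau X}\,\gamma_0^{1/2},$$
so $\gamma_0$ is admissible for $tT^\tau$. We also have
$$\frac\tau{1-\tau X}+\frac t{(1-\tau X)(1-X)}=\frac1{1-X}.$$
Evaluate this identity as a quadratic form at $\gamma_0^{-1/2}\phi_x$. It shows that the functional $V^\tau_t$ of the new model satisfies
$$V^\tau_{1-\tau}[\gamma_0]=V[\gamma_0]\le z_0-\delta.\tag{11}$$

Let $B_s$ be the $s\times s$ corner of $A^{1-s/n}$. Thus $B_0$ is empty and $B_n=A$. Write
$$B_s=\begin{pmatrix}M&a\\a^T&b\end{pmatrix}.$$
Since $\frac d{d\tau}(\tau R_\tau)=R_\tau\gamma_0R_\tau$, we have
$$\frac d{d\tau}A^\tau_{ij}=\langle\phi^\tau_{x_i},\gamma_0^{-1}\phi^\tau_{x_j}\rangle+1_{i=j}S\gamma_0^{-1}(x_i)=n\,\mathbb E_s\frac{A^\tau_{si}A^\tau_{sj}}{\gamma_0(x_s)}\qquad(i,j<s).$$
This matrix is positive semidefinite. It and its derivative in $\tau$ have norm at most $C\rho_{s-1}$. Consequently $M\preceq B_{s-1}$, and
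$$\Big\|B_{s-1}-M-\mathbb E_s\frac{aa^T}{\gamma_0(x_s)}\Big\|\le\frac{C\rho_{s-1}}{n^2},\qquad\Big\|\mathbb E_s\frac{aa^T}{\gamma_0(x_s)}\Big\|\le\frac{C\rho_{s-1}}n.\tag{12}$$

*Step 2: adding one vertex.* Let $\nu$ be the spectral measure of $M$ at $a$. Apply (6), (8), (11) and Lemma 3 to $B_s$. W.o.p., for all $\lambda$ in an $\eta$-net of $[z_0,z_0+2]$ containing $z_1$, the quantity
$$P(\lambda)=\lambda+i\eta-b-\int\frac{d\nu(y)}{\lambda+i\eta-y}$$
satisfies
$$\Im P(\lambda)\le C\eta,\qquad\Re P(\lambda)\ge\gamma_0(x_s)+\delta/2-\eta.\tag{13}$$

Suppose that (13) holds and that $\lambda_1(M)\le z_0+2$. Split $M=M_+\oplus M_-$ and $a=a_++a_-$, where $M_+$ carries the eigenvalues that are at least $z_0$.

The first bound in (13) gives
$$\int\frac{d\nu(y)}{(\lambda-y)^2+\eta^2}\le C .$$
Every interval of length $\eta$ in $[z_0,z_0+2]$ thus has $\nu$-mass at most $C\eta^2$. Summing over such intervals,
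$$\|a_+\|^2\le C\eta,\qquad\int_{y\ge z_0}\frac{d\nu(y)}{|z_1+i\eta-y|}\le C\eta\log(1/\eta).\tag{14}$$
On $\{y<z_0\}$, replacing $\Re(z_1+i\eta-y)^{-1}$ by $(z_1-y)^{-1}$ changes the integral by at most $C\eta^2$. The second bound in (13) at $z_1$ therefore gives, for large $n$,
$$z_1-b-\gamma_0(x_s)-a_-^T(z_1-M_-)^{-1}a_-\ge0 .$$
By the Schur complement criterion,
$$\begin{pmatrix}M_-&a_-\\a_-^T&b+\gamma_0(x_s)\end{pmatrix}\preceq z_1I .$$
For a scalar $r$ and a vector $q$, we have $2r\,a_+^Tq\le\gamma_0(x_s)r^2+(a_+^Tq)^2/\gamma_0(x_s)$. Combining the last two inequalities,
$$B_s\preceq\Big(M_++\frac{a_+a_+^T}{\gamma_0(x_s)}\Big)\oplus z_1I.\tag{15}$$
On the top of the spectrum, the new vertex is thus dominated by a small rank-one update. By (12), the flow compensates for its mean.

*Step 3: the potential.* Let $\beta=\ell^2$, fix $D$, and set
$$\Phi_s=\operatorname{tr}e^{\beta(B_s-z_1)},\qquad\Psi_s=\min(\Phi_s,n^D).$$
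Condition on $\mathcal F_{s-1}$, and suppose that $\Phi_{s-1}<n^D$ and $\rho_{s-1}\le\ell^2$. Then $\lambda_1(M)\le z_1+D/\ell\le z_0+2$.

Let $Y=a_+a_+^T/\gamma_0(x_s)$ if the first bound in (14) holds, and $Y=0$ otherwise. Whenever (13) holds, (15) gives
$$\Phi_s\le n+\operatorname{tr}e^{\beta(M_++Y-z_1)} .$$

We have $0\preceq Y\preceq C\eta I$ and $C\beta\eta\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then (12),
$$\mathbb E_se^{\beta(Y-\mathbb E_sY)}\preceq I+\beta^2\mathbb E_sY^2\preceq\Big(1+\frac{C\beta^2\eta\ell^2}n\Big)I .$$
Again by (12), $M_++\mathbb E_sY$ is bounded above by a compression of $B_{s-1}+C\ell^2n^{-2}I$. The Golden–Thompson inequality and interlacing now give
$$\mathbb E_s\operatorname{tr}e^{\beta(M_++Y-z_1)}\le\Big(1+\frac C{n\ell^2}\Big)e^{C\ell^4/n^2}\,\Phi_{s-1}\le\Big(1+\frac1n\Big)\Phi_{s-1}.$$

If instead $\Phi_{s-1}\ge n^D$, then $\Psi_s\le\Psi_{s-1}$. The failures of (13) and of $\rho_{s-1}\le\ell^2$ contribute at most $1$ to $\mathbb E\Psi_s$. Hence
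$$\mathbb E\Psi_s\le(1+1/n)\,\mathbb E\Psi_{s-1}+n+1,\qquad\Psi_0=0,$$
and $\mathbb E\Psi_n\le6n^2$. With probability at least $1-6n^{2-D}$, we therefore have $\Phi_n<n^D$, and so
$$\lambda_1(A)\le z_1+D/\ell\le\Lambda+5\delta .$$
As $D$ and $\delta$ are arbitrary, the first assertion of Theorem 1 follows. ∎

### E. The Lower Bound and Formula (2)

*Proposition 2:* If $\Pr(\lambda_1(A)\le\lambda\mid x_1=x)\ge n^{-2}$ for every $x$, then $\Lambda\le\lambda+2\delta$ for large $n$, uniformly in $\lambda$.

*Proof:* We may assume $-L\le\lambda\le3L+1$. Let $z=\lambda'+i\eta$, where $\lambda'$ ranges over $J=[\lambda+\delta,\lambda+L+2]$.

The vector $\zeta=Ge_1/G_{11}$ has norm at least one, and $1/G_{11}=\zeta^*(z-A)\zeta$. On the event $\lambda_1(A)\le\lambda$, this identity and (9) give
$$\lambda'-\lambda\le\Re\frac1{G_{11}}\le\lambda'+L,\qquad\Im\frac1{G_{11}}\le\frac\eta\delta\,\Re\frac1{G_{11}} .$$
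Given $x_1=x$, this event intersects the event in (6). For every $x$, we deduce
$$\lambda'-\lambda-\eta\le\Re\hat\gamma(x)\le C,\qquad\Im\hat\gamma(x)\le C\eta.\tag{16}$$

We claim that $\Re\hat\gamma-T\succeq\eta^{1/3}$ throughout $J$. The bottom of its spectrum is continuous in $\lambda'$, and exceeds $1$ at the right endpoint. If the claim fails, it equals $\eta^{1/3}$ at some $\lambda'$. There is then a real unit $f_0$ with $\|(\Re\hat\gamma-T)f_0\|\le2\eta^{1/3}$. Put
$$f=Tf_0/\Re\hat\gamma,\qquad g=(\hat\gamma-T)f .$$
By (16), $\|f-f_0\|+\|g\|\le C\eta^{1/3}$. By (c), both $f$ and $g$ are flat. Then (7) gives $n^{-1}\mathbf f^TG\mathbf g=1+o(1)$ w.o.p.

With probability at least $n^{-2}/2$, however, $\|G\|\le1/\delta$ and
$$|n^{-1}\mathbf f^TG\mathbf g|\le\delta^{-1}(\|f\|^2+\eta)^{1/2}(\|g\|^2+\eta)^{1/2}=o(1).$$
This contradiction proves the claim.

At $\lambda'=\lambda+\delta$, the function $\Re\hat\gamma$ is thus admissible. The resolvent identity and (16) give $|V[\Re\hat\gamma]-V[\hat\gamma]|\le C\eta^{1/3}$. By (8), $\Lambda\le\lambda+\delta+o(1)$. ∎

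*Proof of (2):* Every restricted model satisfies Assumptions 1 and 2 with the same constants. Its matrix $A_E$ is the direct sum of a principal submatrix of $A$ and a block $-LI$. Hence $\lambda_1(A_E)\le\lambda_1(A)$, with equality when all points lie in $E$.

If $\Lambda(E)\le\lambda-\delta$, the upper bound for $A_E$ gives $\Pr(\lambda_1(A)\le\lambda)\ge\mu(E)^n-o(1)$. Optimizing over $E$ proves the left inequality.

For the right inequality, we may assume $\Pr(\lambda_1(A)\le\lambda)\ge1/n$. Let
$$E=\{x:\Pr(\lambda_1(A)\le\lambda\mid x_1=x)\ge n^{-2}\}.$$
A union bound gives $\Pr(\lambda_1(A)\le\lambda)\le\mu(E)^n+1/n$.

The matrix $A_E$ satisfies the hypothesis of Proposition 2. For $x\in E$, this follows from the definition of $E$. For $x\notin E$, it follows from $\lambda_1(A_E)\le\lambda_1(A^{(1)})$, since $A^{(1)}$ is independent of $x_1$ and $\Pr(\lambda_1(A^{(1)})\le\lambda)\ge1/n$.

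Proposition 2, with $\delta/2$ in place of $\delta$, gives $\Lambda(E)\le\lambda+\delta$. Hence $\mu(E^c)\ge\pi(\lambda+\delta)$, which completes the proof of Theorem 1. ∎

### F. Proof of Theorem 2

We use the contraction argument familiar from [2], [18]. On bounded functions with $\Im\gamma\ge\Im z$, define
$$\mathcal T\gamma=z+\gamma-V[\gamma],\qquad\Delta(\gamma,\gamma')=\sup\frac{|\gamma-\gamma'|}{\sqrt{\Im\gamma\,\Im\gamma'}} .$$
By (10) and Assumption 1, $\Im\mathcal T\gamma=\Im z+\mathcal Kw$ and $0\le\mathcal Kw\le L/\Im z$. The resolvent identity and Cauchy–Schwarz give
$$|\mathcal T\gamma-\mathcal T\gamma'|\le\Delta(\gamma,\gamma')\sqrt{\mathcal Kw\cdot\mathcal K'w'},$$
where primes refer to $\gamma'$. Thus $\mathcal T$ contracts $\Delta$ by the factor $\kappa=L/(L+(\Im z)^2)<1$.

On the range of $\mathcal T$, $\Delta$ is comparable to the supremum distance. The iterates started from the constant $z$ therefore converge geometrically to a unique fixed point $\gamma_z$. The convergence is locally uniform in $z$, so $\gamma_z(x)$ is holomorphic in $z$.

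Let $\Im z\ge\delta$. By (8), $\hat\gamma=\mathcal T\hat\gamma+o(1)$ uniformly, so
$$\Delta(\hat\gamma,\gamma_z)\le(\kappa+o(1))\,\Delta(\hat\gamma,\gamma_z)+o(1).$$
Hence $\sup|\hat\gamma-\gamma_z|\to0$. The two limits follow from (6), with a union bound, and from (7).

Now let $\lambda\ge\Lambda+\delta$ be bounded. Lemma 3, with $\delta/2$ in place of $\delta$, gives for small $y>0$
$$\Re\gamma_{\lambda+iy}\ge\delta/4,\qquad\Re\gamma_{\lambda+iy}-T\succeq\delta/4,\qquad\Im\gamma_{\lambda+iy}\le Cy .$$
By the Schwarz–Pick inequality, $|\partial_z\gamma_z|\le\Im\gamma_z/\Im z\le C$ at these points. The limit $\gamma_\lambda$ therefore exists, and $|\gamma_{\lambda+iy}-\gamma_\lambda|\le Cy$. It is real and admissible, and it solves (3). The domination property also follows from Lemma 3.

Finally, Theorem 1 gives $\|G(\lambda)-G(\lambda+iy)\|\le Cy$ w.o.p. Letting first $n\to\infty$ and then $y\downarrow0$ proves the limits at $\lambda$. ∎

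### G. Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3:* Let $U=n^{-1/2}[\mathbf f_1,\dots,\mathbf f_K]$. By Theorems 1 and 2, $\lambda_1(A)\to\Lambda_\infty$, $\|A\|\le C$ w.o.p., and $U^TG(\lambda)U\to F(\lambda)$.

The $\lambda$-derivatives of $U^TG(\lambda)U$ of each order are locally bounded w.o.p. So $F$ is smooth, and the convergence holds locally uniformly, together with that of the derivatives. For $\lambda'>\lambda$,
$$\frac I{\lambda'+C}\preceq G(\lambda')\preceq\frac{\lambda+C}{\lambda'+C}\,G(\lambda).$$
Hence $\|F\|$ is positive and decreases strictly to zero.

For $\lambda>\lambda_1(A)$, we have $\lambda_1(B)<\lambda$ if and only if $\theta\|U^TG(\lambda)U\|<1$. Since also $\lambda_1(B)\ge\lambda_1(A)$, both eigenvalue limits follow.

Let $\theta<\theta_c$, and let $h$ be as in part 1; each $f_a$ qualifies. For a small fixed $\theta'>0$ and every $\lambda>\Lambda_\infty$, with probability tending to one,
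$$\theta\|U^TG(\lambda)U\|+\frac{\theta'}n\mathbf h^TG(\lambda)\mathbf h<1 .$$
Therefore $\lambda_1(B+\theta'\mathbf h\mathbf h^T/n)\le\Lambda_\infty+o(1)$. This eigenvalue is at least $\lambda_1(B)+\theta'(\mathbf h^Tv)^2/n$, so $(\mathbf h^Tv)^2/n\to0$.

Let $\theta>\theta_c$. The lower bound follows from $\lambda_1(B)\le\lambda_1(A)+\theta\|U^Tv\|^2$. When $K=1$, the vector $v$ is proportional to $G(\lambda_1(B))\mathbf f_1$. The squared norm of the latter, divided by $n$, tends to $-F'(\lambda_\theta)$. Theorem 2 then gives (4). ∎

*Proof of Corollary 2:* By symmetry, $\Pr(\lambda_1(A)\le\lambda\mid x_1=x)$ does not depend on $x$. Proposition 2 and the upper bound give $\lambda_1(A)-\Lambda\to0$, so the model is regular.

For constant $\gamma$, the function $V[\gamma]$ is constant. Integrating in $x$ and using $\int\phi_x\otimes\phi_x\,d\mu=T^2/n$ shows that it equals $\Gamma(\gamma)$.

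By uniqueness, $\gamma_z$ is constant. For every $\lambda>\Lambda$, $\gamma_\lambda$ is thus an admissible constant with $\Gamma(\gamma_\lambda)=\lambda$. Hence $\Lambda=\Gamma(\gamma_*)$. By the domination property, $\gamma_\lambda$ is the root larger than $\gamma_*$.

The function $1-\Gamma'(\gamma)$ is a nonnegative combination of terms $(\gamma-y)^{-2}$ with $-L\le y\le\theta_+$, and it is at most $1$ for $\gamma>\gamma_*$. Since $\gamma_*\le C$, it follows that $\Gamma'\ge c(\delta)>0$ on $[\gamma_*+\delta,\infty)$, for every $\delta>0$.

Since $Tf=0$, we have $\langle f,(\gamma_\lambda-T)^{-1}f\rangle=1/\gamma_\lambda$. Along any subsequence on which the limits exist, we obtain $\theta_c=\lim\gamma_*$, and $\lambda_\theta=\lim\Gamma(\theta)$ for $\theta>\theta_c$. The right side of (4), with $h=f$, is then $\Gamma'(\theta)+o(1)$. Theorem 3 completes the proof. ∎

## VI. CONCLUSIONS

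Under Assumptions 1 and 2, a single functional $V$ governs kernel and graph matrices built on i.i.d. data. The equation $V[\gamma]=z$ gives the resolvent, and the min–max value of $V$, corrected for rare points, gives the largest eigenvalue. For regular models, the two together give the threshold of spectral clustering.

We have not optimized $C_0$. Some logarithmic condition is necessary: for Erdős–Rényi graphs whose mean degree is a small multiple of $\log n$, vertices of high degree create eigenvalues above the value (1) [4]. Finding the best exponent, and excluding eigenvalues from interior gaps of the spectrum, are left open.
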